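# A Finite Lag Can Replace Commitment in Generic Markov Persuasion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov persuasion when the sender cannot commit. A long-lived sender sends cheap-talk recommendations to short-lived receivers, who see past states and actions with a lag of $\ell$ periods. All transition probabilities are positive. Take any outcome that a committed sender can induce when receivers see no history, and that pays her more than silence. We show that, for all long enough finite lags, a sufficiently patient sender can sustain this outcome in a perfect Bayesian equilibrium. The result holds for every i.i.d. state process. If the sender's payoffs have no ties, it also holds for almost every transition kernel, whether or not actions affect transitions. In these cases, if optimal persuasion beats silence, her best equilibrium payoff at one fixed lag is within $O(1-\delta)$ of the no-history commitment value, where $\delta$ is her discount factor. The equilibrium uses no mediator, correlation device, reputational type or on-path punishment. Instead, the sender randomizes rarely, and the gain from each random choice is offset before any receiver can see that choice.

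## 1 Introduction

A platform's advice moves drivers, hosts or sellers only if they believe it. Models of Bayesian persuasion secure this belief by assumption: the sender commits to a signaling mechanism (Kamenica and Gentzkow, 2011). The assumption is demanding because optimal mechanisms usually randomize. A platform may promise to send drivers to a quiet area only half of the time, but no driver can check its coin.

Repeated interaction does not solve this problem when past play is public. A sender who randomizes must be indifferent among her choices, so she earns no more than she would by always making the least favorable one. For this reason a complete, current record generally fails to replace commitment (Best and Quigley, 2024). Having no record fails too, because nothing can then be punished.

Iyer, Xu and Zu (2023) introduced information models between these extremes. In their model $\Phi_\ell$, the state follows a controlled Markov chain and receivers see the history with lag $\ell$. Their sender commits, so historical information can only hurt her. They show that, under a regularity assumption, her value approaches the no-history value $\mathsf{OPT}(\Phi_{\mathsf{no}})$ as $\ell\to\infty$.

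We keep their information model and remove commitment. A delayed record turns out to be detailed enough to discipline the sender, yet old enough to cost her nothing. We assume positive transition probabilities throughout. Our contributions are the following.

1. **Exact implementation without commitment.** Every no-history commitment outcome that pays the sender more than silence is an equilibrium outcome, once the lag exceeds a finite threshold and the sender is patient (Theorem 1). From the stationary start, the distribution of states and actions equals the target in every period. From any other start it converges geometrically. This holds for all i.i.d. states and, when the sender has no ties, for almost all kernels.

2. **The value of commitment.** In the same cases, if optimal persuasion beats silence, commitment is worth only $O(1-\delta)$ at every long enough fixed lag (Corollary 1). For an arbitrary kernel with regular receiver payoffs, and under the same condition on silence, the commitment value is reached as the lag grows (Theorem 2).

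3. **Intermediate information can beat both benchmarks.** With commitment, the sender's value is monotone in the lag. Without it, a two-state example gives at most $1/3$ under full history, $0$ under no history, and the commitment value $2/3$ at long finite lags for a patient sender. In this example no equilibrium in pure strategies attains $2/3$ at any finite lag.

## 2 Literature Survey

**Markov persuasion.** Ely (2017), Gan et al. (2022) and Wu et al. (2022) study committed senders in Markov environments. The process, the information models and the no-history linear program used here come from Iyer, Xu and Zu (2023). Their guarantee for long lags is approximate and requires commitment.

**Persuasion without commitment.** The closest work is Best and Quigley (2024), where states are i.i.d. They show that complete records often force inefficient punishment, and that records of coarse summary statistics can support persuasion outcomes. Their working paper (2017) also restores commitment payoffs with a "coin and cup", a random device that the sender sees now and receivers see later. We borrow the idea that hidden randomness which is later verified can stand in for commitment. We add no device, however, and do not design the record. It lists all states and actions and is merely late. We also allow controlled Markov states.

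Quotas (Jackson and Sonnenschein, 2007) support communication about exogenous Markov states in Renault, Solan and Vieille (2013) and Jain (2026). Jain's game has no feedback. He obtains the persuasion payoff for state-independent sender preferences and pseudo-renewal chains, in uniform equilibrium, which allows small violations of optimality. We use delayed feedback, and all our incentive constraints hold exactly at every history. Luo and Wolitzky (2024) obtain persuasion payoffs through reputational types.

**Repeated games with delay.** The obstacle created by unobserved mixing is due to Fudenberg, Kreps and Maskin (1990) and Fudenberg and Levine (1994). Abreu, Milgrom and Pearce (1991) showed that delaying information can reduce the cost of punishment. Here a finite delay removes on-path punishment altogether.

Our proof adapts several classical tools. These are purification (Dvoretzky, Wald and Wolfowitz, 1951), past play as a source of correlation (Lehrer, 1991), payments equal to changes in conditional expectations (Athey and Segal, 2013), and Kalman's rank condition for controllability.

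## 3 Model

### 3.1 Outcomes and the Commitment Benchmark

The state set $\Omega$ and the action set $A$ are finite, with $N=|\Omega|\ge2$ and $\mathcal X=\Omega\times A$. The pair in period $t\ge0$ is $x_t=(\omega_t,a_t)$. It pays $u(x_t)$ to the current receiver and $v(x_t)\in[0,1]$ to the sender. The initial state has law $\mu_0$, and $\omega_{t+1}$ has law $p(\cdot\mid x_t)$. The sender has *no ties* if $v(\omega,a)\ne v(\omega,a')$ for all $\omega$ and all $a\neq a'$.

**Assumption 1 (Positivity).** $p_{\min}:=\min_{\omega,x}p(\omega\mid x)>0$.

This assumption holds throughout. Put $\rho=1-p_{\min}$, so that every transition probability is at most $\rho$.

We write $\mathcal L(\cdot)$ for a law viewed as a row vector, and $\|\cdot\|$ for the $\ell_1$ norm. For $g\in\mathbb R^{\mathcal X}$, let
$$g^\Omega(\omega)=\sum_a g(\omega,a),\qquad (gP)(\omega)=\sum_x g(x)\,p(\omega\mid x).$$
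A *policy* is a map $\tau:\Omega\to\Delta(A)$. We write $(\nu\otimes\tau)(\omega,a)=\nu(\omega)\tau(a\mid\omega)$ and $\nu P_\tau=(\nu\otimes\tau)P$. Let $D\subset\mathbb R^\Omega$ be the space of vectors with zero sum. Positivity gives the contraction
$$\|dP_\tau\|\le\rho\|d\|\qquad(d\in D).\tag{1}$$

The cone of obedient vectors and the set of *outcomes* are
$$K=\Big\{g\ge0:\ \sum_\omega g(\omega,a)\,[u(\omega,a)-u(\omega,a')]\ge0\ \text{ for all }a,a'\Big\},$$
$$Z=\{z\in K:\ \|z\|=1,\ zP=z^\Omega\}.$$
The set $Z$ consists of the steady states that a committed sender can induce when receivers see no history. In particular, $\mathsf{OPT}(\Phi_{\mathsf{no}})=\max_{z\in Z}v\cdot z$ (Iyer, Xu and Zu, 2023, Proposition 1).

We fix an *honest* policy $f^\circ$, which picks one receiver-optimal action in each state. Then $\nu\otimes f^\circ\in K$ for all $\nu\ge0$.

### 3.2 The Game without Commitment

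The *record* at time $t$ is $h_t=(x_0,\dots,x_{t-1})$, and it is empty for $t\le0$. We consider only records whose initial state is possible under $\mu_0$. At the *node* $(h_t,\omega_t)$, the sender privately sends a message $m_t\in A$. Receiver $t$ observes $t$, $h_{t-\ell}$ and $m_t$, and chooses $a_t$. The sender maximizes $(1-\delta)\mathbf E[U]$, where $U=\sum_t\delta^tv(x_t)$.

An *equilibrium* is a perfect Bayesian equilibrium in the following sense.

- The sender's strategy is optimal from every node.
- Each receiver best responds to a belief about $\omega_t$ after every observation. The belief is obtained by running the strategies forward from $h_{t-\ell}$ and applying Bayes' rule, whenever the message has positive probability.

In the equilibria we construct, every message has positive probability given every observed record. We write $V_\ell(\delta,\mu_0)$ for the supremum of the sender's equilibrium payoffs.

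### 3.3 The Value of Silence

If messages are ignored, beliefs may still move, because actions affect the state. View $\alpha\in\Delta(A)$ as a state-independent policy. An *$\eta$-silent path* is a sequence of pairs $(\beta_t,\alpha_t)\in\Delta(\Omega)\times\Delta(A)$ with
$$\beta_t\otimes\alpha_t\in K,\qquad\|\beta_{t+1}-\beta_tP_{\alpha_t}\|\le\eta .$$
The first condition says that $\alpha_t$ is a best response to $\beta_t$. Let $M_T(\eta)$ be the largest average of $v\cdot(\beta_t\otimes\alpha_t)$ along such a path of length $T$. The *value of silence* is
$$\mathsf{SIL}=\inf_{T\ge1}M_T(0).$$

## 4 Benchmarking Persuasion without Commitment

We first place the equilibrium value and the value of silence relative to the commitment benchmark. The proofs are in Appendix A.

**Proposition 1.** There is a constant $C$, depending only on $(p,u,v)$, such that
$$V_\ell(\delta,\mu_0)\le\mathsf{OPT}(\Phi_{\mathsf{no}})+C(1-\delta)$$
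for all $\ell,\delta,\mu_0$. The same bound holds for a sender who can commit.

**Lemma 1.** We have $\min_{z\in Z}v\cdot z\le\mathsf{SIL}\le\mathsf{OPT}(\Phi_{\mathsf{no}})$. The second inequality is strict if every optimal outcome has an action that is recommended in some states but not in all. If states are i.i.d., then $\mathsf{SIL}$ is the sender's highest payoff from a receiver's best response to the prior.

Thus persuasion beats silence whenever optimality requires a recommendation that rules out some state. The next example shows that neither benchmark information model can replace commitment.

**Example 1.** Let $\Omega=A=\{0,1\}$, $u(\omega,a)=\mathbf 1\{\omega=a\}$ and $v(\omega,a)=a$. Let all states, including $\omega_0$, be i.i.d. with $\mathbf P(\omega_t=1)=1/3$. Then $\mathsf{OPT}(\Phi_{\mathsf{no}})=2/3$ and $\mathsf{SIL}=0$.

*Full history.* After every record, some message is sent that induces a posterior of at most $1/3$. It is sent in state $0$ with positive probability and leads to action $0$. Always sending such a message in state $0$ is therefore optimal, so the sender earns at most $1/3$.

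*No history.* The sender uses only messages that maximize the current probability of action $1$. If that probability were positive, every posterior would be at least $1/2$, which is impossible. She earns $0$.

*Finite lag, pure strategies.* Given $h_{t-\ell}$, the pair $x_t$ is a function of at most $\ell+1$ states. The probability that $x_t=(0,1)$ is then an even multiple of $3^{-\ell-1}$. Obedience bounds it by $1/3$, which is an odd multiple. The sender earns at most $2/3-3^{-\ell-1}$.

Theorem 1 gives exactly $2/3$ at a finite lag. For these payoffs, persuasion also beats silence on an open set of controlled kernels: if $p(1\mid x)<1/2$ for all $x$, then $\mathsf{SIL}=0$, while honesty earns a positive payoff.

## 5 Credible Persuasion in Partial-history Information Models

### 5.1 From Mechanisms to Equilibria

A *mechanism* assigns a mixed action to each node that it reaches. It may depend on time and on the whole record. Records and nodes with positive probability under the mechanism are *on path*.

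**Definition 1.** A mechanism is *$(\ell,\delta,\underline v)$-credible* if the following conditions hold on path.

- **(C1)** The law $\mathcal L(x_t\mid h_{t-\ell})$ lies in $K$, and the set $A_t$ of actions that it charges depends only on $t$.
- **(C2)** At each node, all actions used with positive probability give the same value of $\mathbf E[U\mid h_{t+1}]$.
- **(C3)** $\mathbf E[v(x_t)\mid h_{t-\ell}]\ge\underline v$ for all $t>\ell$.

Condition (C2) deals with deviations that can never be detected. The threat of silence deals with the others.

**Lemma 2.** Let $\underline v>\mathsf{SIL}$. For every large enough $\ell$ there is $\delta_1<1$ with the following property. For all $\delta\in[\delta_1,1)$ and all $\mu_0$, every $(\ell,\delta,\underline v)$-credible mechanism is the on-path play of an equilibrium.

### 5.2 Exact Implementation at a Finite Lag

We can now state the main result. Null sets refer to Lebesgue measure on the stated family of kernels, and may depend on $u$ and $v$.

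**Theorem 1.** Suppose that Assumption 1 and one of the following conditions hold:

- (a) states are i.i.d., that is, $p(\cdot\mid x)$ does not depend on $x$;
- (b) the sender has no ties, and $p$ is an action-independent kernel outside a null set of such kernels;
- (c) the sender has no ties, and $p$ lies outside a null subset of all kernels.

Let $z\in Z$ satisfy $v\cdot z>\mathsf{SIL}$. Then there are finite $\ell_0$ and $C$ such that, for every $\ell\ge\ell_0$, all $\delta$ above a threshold $\delta_0(\ell)<1$, and every $\mu_0$, some equilibrium satisfies
$$\|\mathcal L(x_t)-z\|\le C\rho^t\ \text{ for all }t,\qquad\text{and }\ \mathcal L(x_t)=z\ \text{ for all }t\ \text{ if }\mu_0=z^\Omega.\tag{2}$$

The theorem matches the joint law of states and actions, so it also reproduces the receivers' payoffs. Applying it to an optimal $z$ and using Proposition 1 gives the value.

**Corollary 1.** In the cases of Theorem 1, suppose $\mathsf{OPT}(\Phi_{\mathsf{no}})>\mathsf{SIL}$. Then there are finite $\ell_0$ and $C$ such that
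$$|V_\ell(\delta,\mu_0)-\mathsf{OPT}(\Phi_{\mathsf{no}})|\le C(1-\delta)$$
for all $\ell\ge\ell_0$, all $\delta\ge\delta_0(\ell)$ and all $\mu_0$.

For the remaining kernels we obtain a limit result. Following Iyer, Xu and Zu (2023), call $u$ *regular* if every action is a best response on a nonempty open subset of $\Delta(\Omega)$.

**Theorem 2.** Let $p$ be any positive kernel, let $u$ be regular, and suppose $\mathsf{OPT}(\Phi_{\mathsf{no}})>\mathsf{SIL}$. Then, for every $\mu_0$,
$$\lim_{\ell\to\infty}\ \liminf_{\delta\to1}V_\ell(\delta,\mu_0)=\mathsf{OPT}(\Phi_{\mathsf{no}}).$$

### 5.3 Constructing Credible Mechanisms

Call $z\in Z$ *sustainable* if for every $\underline v<v\cdot z$ there are $\ell_2$, $\delta_2<1$ and $C$ with the following property. For all $\ell\ge\ell_2$, $\delta\ge\delta_2$ and $\mu_0$, some $(\ell,\delta,\underline v)$-credible mechanism satisfies (2). By Lemma 2, Theorem 1 reduces to showing that every outcome is sustainable.

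Let $S$ be the support of $z$, and let $\mathbb R^S$ be the space of vectors supported on $S$. Let $W\subseteq\mathbb R^S$ be the subspace on which all obedience constraints that bind at $z$ hold with equality. Then $z\in W$, and $z+g\in K$ for all small $g\in W$.

A *flow* is a sequence $(g_j)_{j\ge0}$ in $\mathbb R^{\mathcal X}$ with $g_{j+1}^\Omega=g_jP$. We say that it *starts at* $g_0^\Omega$.

**Definition 2.** The outcome $z$ is *steerable* if every $d\in D$ starts a flow in $\mathbb R^S$ with $\sum_j\|g_j\|<\infty$ and $g_j\in W$ for all large $j$. It has *leverage* if two policies supported on $S$ give the sender different long-run average payoffs.

**Proposition 2.** An outcome is sustainable if either

- (i) it is steerable and has leverage, or
- (ii) it uses one action in each state and $W=\mathbb R^S$.

Part (i) is the core of the paper. Its construction divides time into blocks of length $L=k^3$ and combines three devices.

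First, the last $k$ periods serve as the sender's coin. Receivers cannot see this coin now, but can check it later. The coin is discrete, so some real mixing remains, as Example 1 shows it must. After the first $k$ periods, we confine the mixing to at most one node per block along *every* path.

Second, we round so that a single choice changes the sender's future payoff by only $O(k)$. Her gain from mixing in a block is then small relative to $L$. It can be cancelled exactly by a slight tilt of the recommendations two blocks later.

Third, this tilt has conditional mean zero. While it could violate obedience, receivers have not yet seen the choice that caused it, so it averages out of their beliefs. By the time they see that choice, steerability has moved its remaining effects into $W$.

**Proposition 3.** In each case of Theorem 1, every $z\in Z$ is sustainable.

Theorem 1 follows from Proposition 3 and Lemma 2, with any $\underline v$ strictly between $\mathsf{SIL}$ and $v\cdot z$. The remaining proofs are in Appendix B.

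## 6 Conclusion

Under commitment, a delayed record only constrains the sender. Without commitment it is also her source of credibility. Under the conditions of Corollary 1, a finite delay lets a patient sender earn what she could with commitment and with receivers who see no history.

The result has limits. The required lag depends on the instance and the outcome, and the required patience depends on the lag. We prove that an equilibrium exists, not that it is unique, and its strategies may use unbounded memory. We leave open the shortest sufficient lag, kernels with zero entries, and records that report states with noise.

## References

- Abreu, D., Milgrom, P., Pearce, D. (1991). Information and timing in repeated partnerships. *Econometrica* 59.
- Athey, S., Segal, I. (2013). An efficient dynamic mechanism. *Econometrica* 81.
- Best, J., Quigley, D. (2017). Persuasion for the long-run. Nuffield College working paper, January version.
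- Best, J., Quigley, D. (2024). Persuasion for the long run. *Journal of Political Economy* 132.
- Dvoretzky, A., Wald, A., Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics* 22.
- Ely, J. (2017). Beeps. *American Economic Review* 107.
- Fudenberg, D., Kreps, D., Maskin, E. (1990). Repeated games with long-run and short-run players. *Review of Economic Studies* 57.
- Fudenberg, D., Levine, D. (1994). Efficiency and observability with long-run and short-run players. *Journal of Economic Theory* 62.
- Gan, J., Majumdar, R., Radanovic, G., Singla, A. (2022). Bayesian persuasion in sequential decision-making. *AAAI*.
- Glicksberg, I. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* 3.
- Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.
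- Iyer, K., Xu, H., Zu, Y. (2023). Markov persuasion processes with endogenous agent beliefs. arXiv:2307.03181.
- Jackson, M., Sonnenschein, H. (2007). Overcoming incentive constraints by linking decisions. *Econometrica* 75.
- Jain, A. (2026). Dynamic cheap talk without feedback. arXiv:2604.26443.
- Kamenica, E., Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review* 101.
- Lehrer, E. (1991). Internal correlation in repeated games. *International Journal of Game Theory* 19.
- Luo, D., Wolitzky, A. (2024). Marginal reputation. MIT working paper.
- Renault, J., Solan, E., Vieille, N. (2013). Dynamic sender–receiver games. *Journal of Economic Theory* 148.
- Wu, J., Zhang, Z., Feng, Z., Wang, Z., Yang, Z., Jordan, M., Xu, H. (2022). Sequential information design: Markov persuasion process and its efficient reinforcement learning. *EC*.

## Appendix A. Proofs from Section 4

**Proof of Proposition 1.** Receivers best respond, so $\mathcal L(x_t)\in K$ for all $t$, whether or not the sender commits. Hence $y=(1-\delta)\sum_t\delta^t\mathcal L(x_t)$ is a probability vector in $K$. It satisfies $y^\Omega=(1-\delta)\mu_0+\delta\,yP$, so $\|y^\Omega-yP\|\le2(1-\delta)$.

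By Hoffman (1952), the distance to the solution set of a feasible linear system is at most a constant times the constraint violation. The set $Z$ is nonempty, since it contains the steady state of $f^\circ$. Thus $y$ is within $C(1-\delta)$ of $Z$. The sender's payoff is $v\cdot y$, and the bound follows. ∎

**Proof of Lemma 1.** The average of $\beta_t\otimes\alpha_t$ along a $0$-silent path of length $T$ lies in $K$ and satisfies the balance equation up to $2/T$. Limit points of such averages as $T\to\infty$ therefore lie in $Z$. Since $\beta_t\ge p_{\min}$ after the first period, each limit point recommends each action either in all states or in none.

Paths attaining $M_T(0)$ give a limit point with payoff at least $\mathsf{SIL}$. This proves the upper bound and the criterion for strictness.

An infinite $0$-silent path exists, by choosing best responses successively. Cutting it into pieces of length $T$ shows that its limit points have payoff at most $M_T(0)$, for every $T$. This proves the lower bound.

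For i.i.d. states, $\beta_t$ equals the prior after the first period and may equal it in the first period too. So $M_T(0)$ lies between the stated payoff and that payoff plus $1/T$. ∎

## Appendix B. Proofs from Section 5

### B.1 Proof of Lemma 2

**A bound on silent play.** Fix $v'\in(\mathsf{SIL},\underline v)$. By compactness, $M_T(\eta)\to M_T(0)$ as $\eta\downarrow0$. Choose $T$ and $\eta>0$ with $M_T(\eta)\le v'$, and let $\ell$ satisfy $2\rho^\ell\le\eta$.

Along an infinite $\eta$-silent path, the first $n$ payoffs sum to at most $nv'+T$. Summation by parts bounds the normalized discounted payoff by $v'+T(1-\delta)$.

**Strategies.** For each $t$, fix a surjection $\kappa_t:A\to A_t$. Call receiver $t$ *alerted* if $h_{t-\ell}$ is off path.

- A receiver who is not alerted plays $\kappa_t(m_t)$.
- At an on-path node, the sender draws $a$ from the mechanism and sends a uniform message in $\kappa_t^{-1}(a)$.
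- Facing an alerted receiver, the sender sends a uniform message in $A$. The receiver ignores it and plays a mixed action $\alpha_t$ that depends on $h_{t-\ell}$.

It remains to choose the $\alpha_t$, and the sender's messages at off-path nodes where the receiver is not yet alerted. Treat each of these countably many decisions as a separate player. An alerted receiver maximizes expected utility under the law of $\omega_t$ obtained by running the strategies forward from $h_{t-\ell}$. A sender's decision maximizes her continuation payoff from its node.

Each payoff is linear in the player's own mixed action. It is also continuous in the product topology, by discounting. The best-response correspondence on the product of simplices thus has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex space has a fixed point (Glicksberg, 1952). Use one to complete the strategies.

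**Incentives.** Receivers who are not alerted best respond by (C1), and alerted receivers best respond by construction. In both cases every message has positive probability.

For the sender it suffices to check one-shot deviations. Her message is irrelevant when the receiver is alerted, and the fixed point covers the other off-path nodes. At an on-path node in period $t$, (C2) makes her indifferent among the prescribed actions. By (C3), they yield a normalized continuation payoff of at least $\delta^{\ell+1}\underline v$.

Suppose she induces another action. Then $h_{t+1}$ is off path, and all receivers from period $t+\ell+1$ onward are alerted. For $s\ge t+2\ell+1$, the record $h_{s-\ell}$ determines $\alpha_{s-\ell},\dots,\alpha_s$. Hence
$$\beta_s:=\mathcal L(\omega_s\mid h_{s-\ell})=p(\cdot\mid x_{s-\ell-1})\,P_{\alpha_{s-\ell}}\cdots P_{\alpha_{s-1}},\qquad \mathcal L(x_s\mid h_{s-\ell})=\beta_s\otimes\alpha_s\in K .$$
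The products defining $\beta_{s+1}$ and $\beta_sP_{\alpha_s}$ end with the same $\ell$ matrices. By (1), they differ by at most $2\rho^\ell\le\eta$. Every realized sequence $(\beta_s,\alpha_s)$ is therefore $\eta$-silent, and the deviation yields at most
$$v'+(T+2\ell+1)(1-\delta).$$
This is less than $\delta^{\ell+1}\underline v$ for $\delta$ near $1$. ∎

### B.2 Proof of Proposition 2(i)

We use a standard rounding fact.

**Lemma 3.** Given finitely many weights $w_i>0$ and mixed actions $\sigma_i\in\Delta(A)$, there are mixed actions $\sigma_i'$ with $\sum_iw_i\sigma'_i=\sum_iw_i\sigma_i$, of which at most $|A|$ are not pure.

*Proof.* With $n$ indices, the feasible choices form a nonempty polytope defined by nonnegativity and $n+|A|$ equations. A vertex has at most $n+|A|$ positive coordinates, and each index needs at least one. ∎

Fix $\underline v<v\cdot z$ and put $\pi=z^\Omega$. Let $k$ be a large integer, let $L=k^3$, and assume $\delta^{2L}\ge1/2$. Below, $C$ denotes constants that do not depend on $k$, $\delta$, $\mu_0$ or time.

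**Step 1: three flows.**

*The baseline.* We construct a flow of probability vectors $b_t$, starting at $\mu_0$, with
$$b_t-(1-\rho^t)z\in K.\tag{3}$$
If $\mu_0=\pi$, take $b_t=z$. Otherwise take $b_t=(1-\rho^t)z+\nu_t\otimes f^\circ$, where
$$\nu_0=\mu_0,\qquad \nu_{t+1}=\nu_tP_{f^\circ}-\rho^tp_{\min}\,\pi .$$
By induction, $\nu_t$ is nonnegative with mass $\rho^t$, because every entry of $\nu_tP_{f^\circ}$ is at least $\rho^tp_{\min}$. The flow equation follows from $zP=\pi$. Note that (3) implies $b_t\in K$ and $\|b_t-z\|\le2\rho^t$.

*The correction.* Apply steerability to a basis of $D$ and extend linearly. This gives linear maps $\Gamma_j:D\to\mathbb R^S$ and an integer $r$ such that:

- $(\Gamma_jd)_{j\ge0}$ is a flow starting at $d$;
- $\sum_j\|\Gamma_j\|<\infty$ in operator norm;
- $\Gamma_jd\in W$ for $j\ge r$.

Set $\Gamma_j=0$ for $j<0$. The linear functional $\gamma(d)=\sum_j\delta^j\,v\cdot\Gamma_jd$ satisfies $|\gamma(d)|\le C\|d\|$.

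*The payment.* Let $q$ be the difference between the stationary state-action laws of two policies that witness leverage. Then $q\in\mathbb R^S$, $qP=q^\Omega\in D$ and $v\cdot q\ne0$. For $L>r$, define
$$\tilde\Theta_j=q\,\mathbf 1\{j<L-r\}+\Gamma_{j-(L-r)}\,q^\Omega-\Gamma_j\,q^\Omega\qquad(j\ge0).$$
The first two terms together form a flow starting at $q^\Omega$. So $\tilde\Theta$ is a flow in $\mathbb R^S$ starting at $0$.

Its discounted payoff $\theta=\sum_j\delta^jv\cdot\tilde\Theta_j$ satisfies $|\theta|\ge|v\cdot q|(L-r)/2-C$. For large $k$, the flow $\Theta=\tilde\Theta/\theta$ therefore satisfies
$$\sum_j\delta^j\,v\cdot\Theta_j=1,\qquad\Theta_j\in W\ \ (j\ge L),\qquad\sum_{i\ge0}\|\Theta_{j+iL}\|\le \frac CL\ \ (j\ge0).\tag{4}$$
The last bound holds because at most one of the indices $j+iL$ is below $L-r$.

**Step 2: the plan.** Block $n$ consists of periods $nL,\dots,(n+1)L-1$. Let $\mathcal H_n$ be the $\sigma$-field generated by $h_{nL}$, which is trivial for $n\le0$. We define the mechanism one block at a time.

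Before defining block $n\ge2$, we set
$$d_n=\mathcal L(\omega_{nL}\mid\mathcal H_{n-1})-\mathcal L(\omega_{nL}\mid\mathcal H_{n-2}),$$
and choose a real payment $c_n$ as described in Step 4. Both are $\mathcal H_{n-1}$-measurable. The induction maintains
$$\mathbf E[d_n\mid\mathcal H_{n-2}]=0,\quad \mathbf E[c_n\mid\mathcal H_{n-2}]=0,\quad\|d_n\|\le C_0\rho^k,\quad|c_n|\le C_0k^2,\tag{5}$$
for a constant $C_0$ determined in Step 4.

For $t$ in block $n\geq 0$, the *plan* is the $\mathcal H_{n-1}$-measurable vector
$$y_t=b_t+\sum_{j=2}^n\big(\Gamma_{t-jL}\,d_j+c_j\,\Theta_{t-jL}\big).\tag{6}$$
The sum is empty in blocks $0$ and $1$. Its terms lie in $\mathbb R^S$, and by (4) and (5) their norms add up to at most $CC_0/k$. For large $k$ it follows that $y_t\ge0$ for all $t$, and that $y_t\ge z/2$ for $t\ge k$.

Let $\tau_t(a\mid\omega)=y_t(\omega,a)/y_t^\Omega(\omega)$ wherever the denominator is positive.

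**Step 3: carrying out the plan with little mixing.** We define the mechanism in block $n$ so that it has three properties.

- **(P1)** $\mathcal L(x_t\mid\mathcal H_{n-1})=y_t$.
- **(P2)** For $t\ge k$, $\ \|\mathcal L(x_t\mid h_{t-k})-\mathcal L(\omega_t\mid h_{t-k})\otimes\tau_t\|\le C_1\rho^k$, where $C_1$ depends only on $N$, $|A|$ and $p_{\min}$.
- **(P3)** Along any path, the mechanism mixes at most once among the periods $t\ge k$ of the block.

Suppose it has been defined before period $t$. Then $\mathcal L(\omega_t\mid\mathcal H_{n-1})=y_t^\Omega$. For $t=0$ this holds because $b$ starts at $\mu_0$. Inside a block, and at $t=L$, it follows from (P1) and the flow equation. At $t=nL$ with $n\ge2$, it follows from $y_t^\Omega=y_{t-1}P+d_n$ and the definition of $d_n$.

For $t<k$, use $\tau_t$ at every node, which gives (P1).

For $t\ge k$, fix an atom $G$ of $\mathcal H_{n-1}$ and a state $\omega$. Write $\tau=\tau_t(\cdot\mid\omega)$, and fix $\hat a$ with $(\omega,\hat a)\in S$. Give each on-path node $i=(h_t,\omega)$ consistent with $G$ the weight $w_i=\mathbf P(h_t,\omega_t=\omega\mid G)$. The total weight is at least $p_{\min}$.

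Group these nodes into *cells* according to $h_{t-k}$, which determines $G$. A node specifies at least $k$ further transitions, so
$$w_i\le\rho^k\,\mathbf P(h_{t-k}\mid G).\tag{7}$$

Call a node *marked* if its path passed through a mixing node in an earlier period $s\ge k$ of this block. The procedure below leaves at most $|A|$ mixing nodes for each $G$, state and period. By (7), the marked nodes then have total weight at most $LN|A|\rho^k$. For large $k$, the total weight $w$ of the unmarked nodes is thus at least $p_{\min}/2$.

We choose mixed actions $\sigma_i$ in three rounds.

1. In each cell, assign $\tau$ to the marked nodes and apply Lemma 3 to them. Give the pure action $\hat a$ to those that still mix. The total error $\zeta=\sum_{i\text{ marked}}w_i(\tau-\sigma_i)$, summed over all cells, has zero sum and is nonnegative off $\hat a$. By (7), $\|\zeta\|\le2|A|\rho^k$.

2. Let $\tau'=\tau+\zeta/w$. Since $\tau(\hat a)\ge z(\omega,\hat a)/2$, this is a probability vector for large $k$. In each cell, assign $\tau'$ to the unmarked nodes and apply Lemma 3 to them.

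3. Apply Lemma 3 once more, to all nodes in all cells that still mix.

Now $\sum_iw_i\sigma_i=(\sum_iw_i)\,\tau$, which gives (P1). At most $|A|$ nodes mix and none of them is marked, which gives (P3).

Within one cell, rounds 1 and 3 each disturb the weighted sum through at most $|A|$ nodes. Round 2 shifts the target by at most $4|A|\rho^k/p_{\min}$. By (7),
$$\Big\|\sum_{i\in\text{cell}}w_i(\sigma_i-\tau)\Big\|\le4|A|\,(1+1/p_{\min})\,\rho^k\,\mathbf P(h_{t-k}\mid G).$$
Dividing by $\mathbf P(h_{t-k}\mid G)$ and summing over $\omega$ gives (P2).

**Step 4: the payments.** Suppose the mechanism is defined through block $n+1$, where $n\ge0$. We define $c_{n+2}$ and verify (5) for the index $n+2$.

Let $h$ and $h'$ be on-path records of the same length $s\in[nL,(n+1)L]$ that agree before period $nL$. We claim that
$$\|\mathcal L(x_t\mid h)-\mathcal L(x_t\mid h')\|\le2\rho^{\,t-s-k}+C\rho^k\qquad\big(s+k\le t<(n+2)L\big).\tag{8}$$
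For these $t$, the policy $\tau_t$ is $\mathcal H_n$-measurable, so it is the same after $h$ and $h'$. Since $t-k\ge s$, averaging shows that (P2) remains true when conditioning on $h$ or on $h'$.

Put $\Delta_t=\|\mathcal L(\omega_t\mid h)-\mathcal L(\omega_t\mid h')\|$. The left side of (8) is at most $\Delta_t+2C_1\rho^k$. By (1), $\Delta_{t+1}\le\rho\Delta_t+2C_1\rho^k$. As $\Delta_{s+k}\le2$, the claim follows.

Apply (8) with $s=(n+1)L$ and $t=(n+2)L-1$, make one more transition, and average over $h'$ given $\mathcal H_n$. This gives $\|d_{n+2}\|\le C\rho^k$. The conditional mean of $d_{n+2}$ given $\mathcal H_n$ is zero by definition.

Next define
$$R_n=\sum_{s=nL}^{(n+2)L-1}\delta^sv(x_s)+\delta^{(n+2)L}\,\gamma(d_{n+2}),$$
$$\xi_t=\mathbf E[R_n\mid h_{t+1}]-\mathbf E[R_n\mid h_t,\omega_t]\qquad(t\text{ in block }n),$$
$$c_{n+2}=-\delta^{-(n+2)L}\sum_{t\text{ in block }n}\xi_t .$$
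These quantities involve the mechanism only through block $n+1$, so the definition is not circular. The payment $c_{n+2}$ is $\mathcal H_{n+1}$-measurable. Since $\mathbf E[\xi_t\mid h_t,\omega_t]=0$, it has mean zero given $\mathcal H_n$.

The increment $\xi_t$ vanishes unless the node mixes. At a mixing node, compare two of its actions using (8) with $s=t+1$. Up to the factor $\delta^{nL}$:

- periods $t,\dots,t+k$ contribute at most $k+1$;
- later periods contribute at most $C(1+L\rho^k)$;
- the term with $\gamma$ contributes at most $C\rho^k$.

Hence $|\xi_t|\le Ck\,\delta^{nL}$. By (P3), a path has at most $k+1$ mixing nodes in a block, counting the first $k$ periods of block $0$. Since $\delta^{-2L}\le2$, we get $|c_{n+2}|\le Ck^2$.

The constants in this step depend only on $C_1$, $\rho$ and $\Gamma$, and not on $C_0$. Take $C_0$ larger than them, and then take $k$ large enough for Steps 1–3. This closes the induction.

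**Step 5: the sender is indifferent.** Fix $n$. For $s\ge(n+2)L$, (P1) gives $\mathcal L(x_s\mid\mathcal H_{n+1})=\mathbf E[y_s\mid\mathcal H_{n+1}]$. In (6), the terms with $j\ge n+3$ have conditional mean zero by (5). The terms with $j\le n+1$ are $\mathcal H_n$-measurable. By (4), the terms with $j=n+2$ have total discounted payoff $\delta^{(n+2)L}(\gamma(d_{n+2})+c_{n+2})$. Therefore
$$\mathbf E[U\mid\mathcal H_{n+1}]=Y_n+\mathbf E[R_n\mid\mathcal H_{n+1}]-\sum_{s\text{ in block }n}\xi_s$$
for some $\mathcal H_n$-measurable $Y_n$.

Let $t$ be in block $n$ and condition on $h_{t+1}$. The increments $\xi_s$ with $s>t$ have conditional mean zero. Using the definition of $\xi_t$, we obtain
$$\mathbf E[U\mid h_{t+1}]=Y_n+\mathbf E[R_n\mid h_t,\omega_t]-\sum_{nL\le s<t}\xi_s .$$
The right side does not depend on $a_t$. This is (C2).

**Step 6: the receivers obey.** Let $\ell\ge3L$ and let $t$ be in block $n$. Then $h_{t-\ell}$ is $\mathcal H_{n-2}$-measurable. By (P1) and (5),
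$$\mathcal L(x_t\mid\mathcal H_{n-2})=b_t+g,\qquad g=\sum_{j=2}^{n-1}\big(\Gamma_{t-jL}\,d_j+c_j\,\Theta_{t-jL}\big).$$
If $n\le2$, then $g=0$. Otherwise every index $t-jL$ is at least $L$, so $g\in W$, and $\|g\|\le CC_0/k$. For large $k$, the vector $(1-\rho^t)z+g$ then lies in $K$ and has support $S$.

In both cases, (3) shows that $b_t+g$ lies in $K$ and has the same support as $b_t$. Averaging given $h_{t-\ell}$ proves (C1).

For $t>\ell$, the conditional payoff is at least $v\cdot z-2\rho^{3L}-CC_0/k$. This exceeds $\underline v$ for large $k$, which proves (C3).

Finally, all $d_j$ and $c_j$ have mean zero. So $\mathcal L(x_t)=b_t$, which gives (2). ∎

### B.3 Proof of Proposition 2(ii)

Write $z=\pi\otimes f$ with $f$ deterministic. Since $W=\mathbb R^S$, there is $\varepsilon>0$ such that $\|\nu-\pi\|\le\varepsilon$ implies $\nu\otimes f\in K$ and $v\cdot(\nu\otimes f)\ge\underline v$. We build a mechanism that never mixes, so (C2) is automatic.

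Let $\lambda_0=p_{\min}$ and $\lambda_{j+1}=\lambda_j+(1-\lambda_j)p_{\min}/2$. Choose $J$ with $2(1-\lambda_J)\le\varepsilon$, and then $k\geq1$ with
$$N\rho^k\le p_{\min}\min\{\varepsilon,\ (1-\lambda_J)/2\}.$$

If $\mu_0=\pi$, use $f$ throughout. Otherwise use $f^\circ$ before period $k$, and then maintain $\mathcal L(\omega_{k+j})\ge\lambda_j\pi$ for $j\le J$ as follows. The inequality holds for $j=0$ by positivity.

In period $k+j$ with $j<J$, each node has probability at most $\rho^k$. We can therefore select a set of nodes whose mass $\nu(\omega)$ in each state lies in $[\lambda_j\pi(\omega)-\rho^k,\ \lambda_j\pi(\omega)]$. Use $f$ on these nodes and $f^\circ$ elsewhere. Since $\|\nu/\lambda_j-\pi\|\le\varepsilon$, we have $\mathcal L(x_{k+j})\in K$. Moreover, entrywise,
$$\mathcal L(\omega_{k+j+1})\ge\lambda_j\pi-N\rho^k+(1-\lambda_j)p_{\min}\ge\lambda_{j+1}\pi .$$

From period $k+J$ onward, use $f$. The state law is then within $\varepsilon$ of $\pi$ and converges to it at rate $\rho$, which gives (2).

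Let $\ell\ge2k+J$. Receivers $t\le\ell$ see no record, and $\mathcal L(x_t)\in K$. For $t>\ell$, the last $k$ periods are unobserved and use $f$. So $\mathcal L(\omega_t\mid h_{t-\ell})$ is positive and within $2\rho^k\le\varepsilon$ of $\pi$. This gives (C1) and (C3). ∎

### B.4 Proof of Proposition 3

Every $z\in Z$ has $z^\Omega=zP>0$, so $S$ contains at least one action for each state. Write $z=z^\Omega\otimes\tau$.

**Case (a).** For $d\in D$, the sequence $d\otimes\tau,0,0,\dots$ is a flow, so $z$ is steerable. If $z$ has leverage, Proposition 2(i) applies.

Otherwise, in each state all actions in $S$ pay the sender the same amount. Use $\tau$ in every period, except that $f^\circ$ is used in period $0$ if $\mu_0\ne z^\Omega$. Actions do not affect later play, so (C1)–(C3) and (2) hold.

**Two generic conditions.** In cases (b) and (c), the family of positive kernels is convex and relatively open, and it contains the i.i.d. kernels. A rational function on the family that is not identically zero vanishes only on a null set.

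For a deterministic policy $f$, the stationary state law $\pi_f$ is rational in $p$. At an i.i.d. kernel it equals the prior, which can be any positive distribution. Also, as $z$ ranges over $K$, the space $W$ takes finitely many values, and these do not depend on $p$. Write $W^\Omega=\{g^\Omega:g\in W\}$.

Evaluating at i.i.d. kernels, and using the absence of ties for (G1), shows that the following hold outside a null set.

- **(G1)** Deterministic policies that differ in exactly one state have different average payoffs.
- **(G2)** No $\pi_f$ lies in any of the spaces $W^\Omega$ that are proper subspaces of $\mathbb R^\Omega$.

If $|S|=N$, then $z=\pi_f\otimes f$ for some $f$. Since $z\in W$, (G2) gives $W^\Omega=\mathbb R^\Omega$. Counting dimensions gives $W=\mathbb R^S$, and Proposition 2(ii) applies.

If $|S|>N$, then (G1) gives leverage. It remains to prove steerability.

**Case (b).** Let $Q$ be the transition matrix. Its stationary law equals both $z^\Omega$ and every $\pi_f$, so (G2) gives $W^\Omega=\mathbb R^\Omega$. Choose a linear map $\Lambda:\mathbb R^\Omega\to W$ with $(\Lambda\nu)^\Omega=\nu$. Then $g_j=\Lambda(dQ^j)$ is a flow in $W$ starting at $d$. It is summable by (1).

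**Case (c).** For a deterministic policy $f$, a state $\omega$ and an action $a\ne f(\omega)$, put $\phi=p(\cdot\mid\omega,a)-p(\cdot\mid\omega,f(\omega))$. Outside a further null set, for all such choices,
$$\phi,\ \phi P_f,\ \dots,\ \phi P_f^{N-2}\quad\text{span }D.\tag{9}$$
Indeed, their determinant in a basis of $D$ is a polynomial in $p$. It is nonzero at a boundary kernel where $P_f$ cyclically permutes the states and $p(\omega\mid\omega,a)=1$. So it is not identically zero on the family.

Since $|S|>N$, we can choose $f$ supported on $S$ and $(\omega,a)\in S$ with $a\ne f(\omega)$. Let $e_x$ denote a unit vector. For scalars $s_j$, define
$$\nu_0=d,\qquad\nu_{j+1}=\nu_jP_f+s_j\phi,\qquad g_j=\nu_j\otimes f+s_j\big(e_{(\omega,a)}-e_{(\omega,f(\omega))}\big).$$
This is a flow in $\mathbb R^S$ starting at $d$. By (9), we can choose $s_0,\dots,s_{N-2}$ so that $\nu_{N-1}=0$. Taking all later $s_j$ equal to zero makes the flow vanish from then on. Hence $z$ is steerable. ∎

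### B.5 Proof of Theorem 2

The cone $K$ is the product, over actions, of the cones generated by their best-response regions. By regularity it has an interior point $g$. Scale $g$ so that $g^\Omega\le p_{\min}$ entrywise. The continuous map
$$\mu\mapsto\big(g+(\mu-g^\Omega)\otimes f^\circ\big)P$$
sends $\{\mu\in\Delta(\Omega):\mu\ge p_{\min}\}$ into itself. At a fixed point, $z^\circ=g+(\mu-g^\Omega)\otimes f^\circ$ lies in $Z$ and in the interior of $K$.

Let $z^*$ be optimal and let $z=(1-\varepsilon)z^*+\varepsilon z^\circ$, with $\varepsilon>0$ small enough that $v\cdot z>\mathsf{SIL}$. Then $z$ is interior to $K$, so $S=\mathcal X$ and $W=\mathbb R^{\mathcal X}$. The flows $(dP_{f^\circ}^j)\otimes f^\circ$ show that $z$ is steerable.

By Lemma 1, some outcome pays at most $\mathsf{SIL}$, while $z^*$ pays more. Each outcome is the stationary law of a policy, so $z$ has leverage.

Proposition 2(i) and Lemma 2 now give, for all large $\ell$,
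$$\liminf_{\delta\to1}V_\ell(\delta,\mu_0)\ge v\cdot z\ge\mathsf{OPT}(\Phi_{\mathsf{no}})-\varepsilon .$$
Since $\varepsilon$ can be arbitrarily small, Proposition 1 completes the proof. ∎
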